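# ON STABILITY UNDER PERTURBATIONS OF LONG-RUN AVERAGE OPTIMAL CONTROL PROBLEMS WITHOUT BOUNDED ABNORMAL EXTREMALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible long-run average optimal control (LRAOC) problems with regular inequality state constraints, with unperturbed dynamics that are $C^1$ in the state, and with a cost that is Lipschitz in the state. We prove that the optimal value is a Lipschitz function of a small perturbation parameter if the unperturbed system has no chain recurrent bounded abnormal extremal. No controllability is assumed. The same condition is necessary and sufficient for a stronger property, the Lipschitz stability of periodic regimes uniformly in the period. For the optimal value itself we prove partial converses, including an exact rank criterion for linear systems with convex state constraints and an interior equilibrium.

*2020 Mathematics Subject Classification.* 49K40, 49N20, 93C73, 37C50.

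*Key words and phrases.* Long-run average cost, abnormal extremals, occupational measures, shadowing.

## 1. Introduction

Let the state $y\in\mathbf R^m$ be governed by the equation

$$y'(t)=f_0(u(t),y(t))+\varepsilon f_1(u(t),y(t)),\qquad \varepsilon\ge0, \tag{1.1}$$

in which the measurable control $u(\cdot)$ ranges over a compact metric space $U$. We suppose that $f_0$, $\partial_yf_0$ and $f_1$ are continuous and that $f_1$ is Lipschitz in $y$ uniformly in $u$. The system with $\varepsilon=0$ is called *reduced*. A solution pair $(u(\cdot),y(\cdot))$ is *admissible* if

$$y(t)\in Y=\{y:\ h_j(y)\le0,\ j=1,\dots,l\}. \tag{1.2}$$

Throughout, $Y$ is nonempty and compact, $h_j\in C^1(\mathbf R^m)$, and the constraints are *regular*: at no point of $Y$ does a convex combination of the gradients of the active constraints vanish.

For a continuous cost $q$, the LRAOC problem is to find

$$G^*(\varepsilon)=\inf\ \liminf_{T\to\infty}\frac1T\int_0^Tq(u(t),y(t))\,dt, \tag{1.3}$$

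the infimum being taken over admissible pairs. Following Gaitsgory, Mammadov and Manic [6], we call it *stable under perturbations* if

$$|G^*(\varepsilon)-G^*(0)|\le C\varepsilon\quad\text{for all small }\varepsilon\ge0. \tag{1.4}$$

The associated infinite-dimensional linear programming (IDLP) problem is

$$G(\varepsilon)=\min_{\gamma\in W(\varepsilon)}\int q\,d\gamma,\qquad W(\varepsilon)=\Big\{\gamma\in\mathcal P(U\times Y):\int\nabla\phi\cdot(f_0+\varepsilon f_1)\,d\gamma=0\ \ \forall\phi\in C^1\Big\}, \tag{1.5}$$

where $\mathcal P$ denotes the probability measures and $\min\emptyset=+\infty$; see [7]. Limit points of occupational measures of admissible pairs lie in $W(\varepsilon)$, so $G\le G^*$.

In [6, Theorem 3.3 and Corollary 3.4], the equality $G=G^*$ is assumed, and (1.4) is derived from the following condition.

**Assumption I.** For some $r>0$ and all $y\in Y$, the convex hull $co\,f_0(U,y)$ contains the ball $\{|v|\le r\}$.

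This excludes every control-affine system with fewer controls than states. Related continuous dependence estimates for ergodic constants, under periodicity and either ellipticity or controllability, are given in [9]; see also [1]. For uncontrolled flows, Lipschitz solutions of the dual problem are constructed near locally maximal hyperbolic sets in [14].

We replace Assumption I by the requirement (Assumption II below) that the reduced system have no chain recurrent abnormal extremal with a bounded adjoint arc. Our results are as follows.

(a) If Assumption II holds and $W(0)\neq\emptyset$, then $G(\varepsilon)=G^*(\varepsilon)$ for small $\varepsilon$. If also $q$ is Lipschitz in $y$, then $G^*$ is Lipschitz near $\varepsilon=0$ (Theorem 3.1 and Corollary 3.4). Assumption II follows from Assumption I. It also covers hyperbolic flows and a class of underactuated nonlinear oscillators with active state constraints (Example 3.5).

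(b) Assumption II is necessary and sufficient for the stability of periodic regimes from which (a) is deduced (Theorem 2.3).

(c) A stationary abnormal extremal, or a sufficiently smooth simple periodic one, with zero constraint multipliers destroys (1.4) for some $f_1$ and some Lipschitz cost (Theorem 3.6). For linear systems with convex state constraints and an interior equilibrium, Assumption II is exactly the condition under which (1.4) holds for all $f_1$ and all Lipschitz costs (Corollary 3.7).

Our smoothness hypotheses on $f_0$, $Y$ and $q$ are stronger than those of [6]. Some restriction on $q$ is unavoidable: if $Y$ is connected and contains an equilibrium, Assumption I is necessary for $G$ to be stable for all continuous costs (Theorem 3.8). We do not claim that Assumption II is necessary for (1.4) for every nonlinear system. We also do not estimate the semi-infinite approximations of (1.5) used in [6], since our proof bypasses them.

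The argument draws on several known ideas. The link between Lipschitz stability and the absence of abnormal multipliers is classical in optimization [10, 12]. On a fixed horizon, normality also excludes relaxation gaps [5, 16]. Uniform estimates are obtained from the absence of bounded solutions in the theory of exponential dichotomies [8, 13]. The closest precedents for (b) concern flows without controls or constraints: Lipschitz shadowing and its periodic version are equivalent to structural stability and $\Omega$-stability, respectively [11], and inverse shadowing is treated in [15]. For distance estimates on long horizons under inward pointing conditions, see [3]. The main new step here is an a priori bound for multipliers (Proposition 2.5) that allows control and state constraints and does not depend on the period.

Section 2 deals with periodic regimes and makes no reference to the cost. Section 3 treats optimal values. Three lemmas are proved in Section 4.

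We end with some notation. Put $\hat Y=\{y:\operatorname{dist}(y,Y)\le2\}$. Let $M\ge1$ bound $|f_0|$, $|\partial_yf_0|$ and $|\nabla h_j|$ on $U\times\hat Y$, and let $\omega$ be a common modulus of continuity in $y$ of $\partial_yf_0$ and $\nabla h_j$ there. We write $a^\pm=\max(\pm a,0)$. For a signed measure $\mu$ on $U$, $\|\mu\|$ is its total variation and $f(\mu,y)=\int f(u,y)\mu(du)$. A *relaxed control* is a measurable map $t\mapsto\nu_t\in\mathcal P(U)$. Bounded families of measure-valued functions on a bounded interval $I$ carry the weak\* topology of $L^1(I;C(U))^*$. In this topology closed balls are compact and metrizable, and ordinary controls are dense among relaxed ones [16, Chapter IV].

## 2. Perturbation analysis of periodic regimes

Let $g(t,u,y)$ be measurable and $T$-periodic in $t$ and continuous in $(u,y)$. We call $g$ *$\delta$-small* if, for $y\in\hat Y$, it is bounded by $\delta$ and is Lipschitz in $y$ with constant $\delta$.

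Let $f=f_0+g$ and $\eta\in[0,1]$. An *$\eta$-regime* of $f$ is a $T$-periodic pair $(y,\nu)$, with $y$ Lipschitz and $\nu$ a relaxed control, such that

$$\operatorname{dist}(y(t),Y)\le\eta,\qquad|y'(t)-f(t,\nu_t,y(t))|\le\eta\quad\text{a.e.}$$

A *rescaled regime* of $f$ is a $T$-periodic pair $(z,\mu)$, with $z$ Lipschitz, such that

$$z(t)\in Y,\qquad z'(t)=f(t,\mu_t,z(t)),\qquad\mu_t\ge0,\qquad\tfrac12\le\|\mu_t\|\le\tfrac32\quad\text{a.e.}$$

If $f$ does not depend on $t$, the time change $d\tau=\|\mu_t\|dt$ turns a rescaled regime into a $0$-regime. Along any pair $(y,\nu)$ we write $A(t)=\partial_yf_0(\nu_t,y(t))$.

**Definition 2.1.** The reduced system has *stable periodic regimes* if there are $L\ge1$ and $\delta\in(0,\frac1{2L}]$ with the following property. For every $T>0$, every $T$-periodic $\delta$-small $g$, every $\eta\in(0,\delta]$ and every $T$-periodic $\eta$-regime $(y,\nu)$ of $f_0+g$, there is a $T$-periodic rescaled regime $(z,\mu)$ of $f_0+g$ with

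$$|z(t)-y(t)|+\|\mu_t-\nu_t\|\le L\eta\quad\text{a.e.} \tag{2.1}$$

**Definition 2.2.** A *bounded abnormal extremal* consists of

- a relaxed control $\nu$ and a solution $y:\mathbf R\to Y$ of $y'=f_0(\nu_t,y)$;
- nonnegative Radon measures $\lambda_j$ on $\mathbf R$, supported in $\{t:h_j(y(t))=0\}$;
- a bounded function $p:\mathbf R\to\mathbf R^m$ of locally bounded variation, not a.e. zero,

such that

$$dp=-A^Tp\,dt-\sum_j\nabla h_j(y)\,d\lambda_j, \tag{2.2}$$

$$p(t)\cdot f_0(\nu_t,y(t))=\min_{u\in U}p(t)\cdot f_0(u,y(t))=0\quad\text{a.e.} \tag{2.3}$$

It is *chain recurrent* if, for all $S>0$ and $\eta\in(0,1]$, some $\eta$-regime of $f_0$ with period greater than $2S$ coincides with $(y,\nu)$ on $[-S,S]$.

**Assumption II.** The reduced system has no chain recurrent bounded abnormal extremal.

**Theorem 2.3.** *The reduced system has stable periodic regimes if and only if Assumption II holds.*

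We prove the theorem after establishing an estimate for approximate multipliers.

Let $(y,\nu)$ be a $T$-periodic $\eta$-regime of $f_0$. A *trial multiplier* is a collection of $T$-periodic functions $(p,\lambda_1,\dots,\lambda_l)$, where $p$ has locally bounded variation and the $\lambda_j\ge0$ are locally integrable. Define

$$\sigma=dp+\Big(A^Tp+\sum_j\lambda_j\nabla h_j(y)\Big)dt,\qquad a=\min_up\cdot f_0(u,y),\qquad b=p\cdot f_0(\nu_t,y),$$

$$D=|\sigma|+\Big(a^-+b^++\sum_j\lambda_jh_j(y)^-\Big)dt,\qquad Q(t)=\int_t^{t+1}\Big(|p|+\sum_j\lambda_j\Big)ds .$$

The measure $D$ records the violation of the conditions in Definition 2.2. Since $a\le b$, we have

$$\max(|a|,|b|)\le a^-+b^+. \tag{2.4}$$

**Lemma 2.4.** *Under Assumption II there is an integer $n\ge1$ with the following property. For every $\frac1n$-regime of $f_0$, every trial multiplier and every $s\in\mathbf R$, if $Q(t)\le2Q(s)$ whenever $|t-s|\le n$, then $Q(s)\le nD([s-n,s+n])$.*

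The proof is in Section 4.

**Proposition 2.5.** *Under Assumption II there are $\eta_0>0$ and $K\ge1$, independent of $T$, such that every trial multiplier along a $T$-periodic $\eta_0$-regime of $f_0$ satisfies*

$$\int_0^T\Big(|p|+\sum_j\lambda_j\Big)dt\le K\,D([0,T)). \tag{2.5}$$

*Proof.* Let $\eta_0=1/n$ and $\alpha=(\ln2)/n$. The function $Q$ is continuous and periodic. Given $t$, choose $s$ maximizing $e^{-\alpha|s-t|}Q(s)$. Then $Q(\tau)\le e^{\alpha|\tau-s|}Q(s)$ for all $\tau$, so Lemma 2.4 applies at $s$. Hence

$$Q(t)\le e^{-\alpha|s-t|}Q(s)\le ne^{-\alpha|s-t|}D([s-n,s+n])\le2n\int_{\mathbf R}e^{-\alpha|\tau-t|}D(d\tau).$$

Integrating over $t\in[0,T)$ and using periodicity gives (2.5) with $K=4n/\alpha$. □

*Proof of Theorem 2.3.* Steps 1–3 prove sufficiency, and Step 4 proves necessity.

**1.** Put $L=8KM$. Choose $\delta>0$ so small that

$$L\delta\le\tfrac12,\qquad2\delta\le\eta_0,\qquad\theta:=ML\delta+\omega(L\delta)+2\delta<\frac1{24K}.$$

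Let $f=f_0+g$, $\eta$ and $(y,\nu)$ be as in Definition 2.1, and put $r=L\eta/2$. Note that $(y,\nu)$ is an $\eta_0$-regime of $f_0$.

Let $X$ be the convex set of $T$-periodic pairs $(z,\mu)$ such that $z$ is absolutely continuous, $z'\in L^2(0,T)$, and

$$|z-y|\le r,\qquad\mu_t\ge0,\qquad\|\mu_t-\nu_t\|\le r\quad\text{a.e.}$$

On $X$ we minimize

$$J(z,\mu)=\frac12\int_0^T\Big(|P(z,\mu)|^2+\sum_j\big(h_j(z)^+\big)^2\Big)dt,\qquad P(z,\mu)=f(t,\mu_t,z)-z'.$$

A minimizing sequence has a subsequence along which $z$ converges uniformly, $z'$ weakly in $L^2$, and $\mu$ weakly\*. The limit belongs to $X$, and $P$ converges weakly in $L^2$ to its value at the limit. Thus a minimizer $(z,\mu)$ exists. Put

$$p=P(z,\mu),\qquad\lambda_j=h_j(z)^+,\qquad R=\int_0^T\Big(|p|+\sum_j\lambda_j\Big)dt.$$

It is enough to show that $R=0$, since $(z,\mu)$ is then a rescaled regime satisfying (2.1).

**2.** Let $\Lambda(\xi,\kappa)=A\xi+f_0(\kappa_t,y)-\xi'$. For any two elements of $X$, the mean value theorem and the smallness of $g$ give, for a.e. $t$,

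$$\begin{aligned}|P(z_1,\mu_1)-P(z_2,\mu_2)-\Lambda(z_1-z_2,\mu_1-\mu_2)|&\le\theta\big(|z_1-z_2|+\|\mu_1-\mu_2\|\big),\\|h_j(z_1)-h_j(z_2)-\nabla h_j(y)\cdot(z_1-z_2)|&\le\theta|z_1-z_2|.\end{aligned} \tag{2.6}$$

Take $(y+\xi,\nu+\kappa)\in X$ and $s\in(0,1]$, and put $(z^s,\mu^s)=(1-s)(z,\mu)+s(y+\xi,\nu+\kappa)$. Use (2.6) to compare $(z,\mu)$ first with $(z^s,\mu^s)$ and then with $(y,\nu)$. Since $|P(y,\nu)|\le\eta$, we obtain

$$P(z^s,\mu^s)=p+s\big[\Lambda(\xi,\kappa)-p+e^s\big],\qquad|e^s|\le\eta+6\theta r,$$

$$h_j(z^s)=h_j(z)+s\big[\nabla h_j(y)\cdot\xi+h_j(y)-h_j(z)+e_j^s\big],\qquad|e^s_j|\le3\theta r.$$

Insert these expressions into $J(z^s,\mu^s)-J(z,\mu)\ge0$ and use the inequality $((c+d)^+)^2\le(c^+)^2+2c^+d+d^2$. Divide by $s$ and let $s\to0$. Dropping the nonpositive terms $-|p|^2$ and $-\lambda_j^2$, and using $h_j(y)^+\le M\eta$, we arrive at

$$\int_0^T\Big(-p\cdot\Lambda(\xi,\kappa)-\sum_j\lambda_j\nabla h_j(y)\cdot\xi+\sum_j\lambda_jh_j(y)^-\Big)dt\le(M\eta+6\theta r)R. \tag{2.7}$$

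**3.** Define $\sigma,a,b$ from $(p,\lambda)$ as above, with $\sigma$ understood at first as a periodic distribution. For smooth $\xi$, the terms of (2.7) containing $\xi$ add up to $-\langle\sigma,\xi\rangle$. Every smooth periodic $\xi$ with $|\xi|\le r$ is allowed. Hence $\sigma$ is a measure, $p$ has locally bounded variation, and the supremum of these terms is $r|\sigma|([0,T))$.

Choose a measurable $u(t)$ at which the minimum defining $a(t)$ is attained, and let

$$\kappa_t=\frac r2\big(\mathbf 1_{\{a(t)<0\}}\,\delta_{u(t)}-\mathbf 1_{\{b(t)>0\}}\,\nu_t\big),$$

where $\delta_u$ is the Dirac measure. Then $\nu_t+\kappa_t\ge0$, $\|\kappa_t\|\le r$, and $-p\cdot f_0(\kappa_t,y)=\frac r2(a^-+b^+)$. Since $r\le1$, (2.7) yields

$$\frac r2D([0,T))\le(M\eta+6\theta r)R.$$

By Proposition 2.5 and the equality $r=4KM\eta$, we get $R\le(\frac12+12K\theta)R$. Therefore $R=0$.

**4.** Conversely, let the periodic regimes be stable, and suppose that $(y,\nu,p,\lambda)$ is a chain recurrent bounded abnormal extremal. Fix $S>0$ such that $p$ is continuous at $\pm S$.

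For small $\varepsilon>0$, take an $\varepsilon$-regime of $f_0$ with period greater than $2S$ that agrees with $(y,\nu)$ on $[-S,S]$. Let $v=p/|p|$ at the points of $[-S,S]$ where $p\ne0$, and let $v=0$ on the rest of the period. This regime is a $2\varepsilon$-regime of $f_0+\varepsilon v(t)$. Let $(z,\mu)$ be given by Definition 2.1, and put $\xi=(z-y)/\varepsilon$ on $[-S,S]$. Then $|\xi|\le2L$ and, uniformly on $[-S,S]$ as $\varepsilon\to0$,

$$\xi'=A\xi+\varepsilon^{-1}f_0(\mu_t-\nu_t,y)+v+o(1).$$

By (2.3), $p\cdot f_0(\mu_t-\nu_t,y)\ge0$. Since $h_j(z)\le0$, we have $\nabla h_j(y)\cdot\xi\le o(1)$ on the support of $\lambda_j$. The product rule and (2.2) therefore give

$$p(S)\cdot\xi(S)-p(-S)\cdot\xi(-S)\ge I(S)-o(1),\qquad I(S):=\int_{-S}^S|p|\,dt.$$

Thus $I(S)\le2L(|p(S)|+|p(-S)|)=2LI'(S)$ for a.e. $S$. Since $I(S)>0$ for large $S$, the function $I$ grows at least exponentially. This contradicts the boundedness of $p$. □

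## 3. Stability under perturbations of the IDLP and LRAOC problems

In this section perturbations do not depend on time. We write $W[f]$, $G[f]$ and $G^*[f]$ for the objects in (1.3) and (1.5) when the right-hand side of (1.1) is replaced by $f$. Let $\operatorname{osc}q$ be the oscillation of $q$ on $U\times\hat Y$, and let $\omega_q$ be a continuous nondecreasing modulus of continuity of $q$ in $y$ on this set.

**Theorem 3.1.** *Let Assumption II hold, let $W(0)\ne\emptyset$, and let $L,\delta$ be as in Definition 2.1. Let $f=f_0+g$ and $\tilde f=f_0+\tilde g$, where $g$ and $\tilde g$ are $\frac\delta3$-small. Then, for every continuous $q$:*

(i) *$G^*[f]=G[f]<\infty$, and this value is the infimum of the mean costs of periodic admissible pairs;*

(ii) *with $d=\max_{U\times Y}|f-\tilde f|$,*

$$|G^*[f]-G^*[\tilde f]|\le2Ld\operatorname{osc}q+2\omega_q(Ld). \tag{3.1}$$

The proof uses two lemmas, both proved in Section 4. The *mean cost* of a rescaled regime $(z,\mu)$ is

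$$\int_0^Tq(\mu_t,z)\,dt\Big/\int_0^T\|\mu_t\|\,dt,$$

and the same formula is used for $\eta$-regimes.

**Lemma 3.2.** *Let $f$ be as in Theorem 3.1. If $W[f]\neq\emptyset$, then for every $\eta\in(0,1]$ there is an $\eta$-regime of $f$ with mean cost at most $G[f]+\eta$.*

**Lemma 3.3.** *Under the hypotheses of Theorem 3.1, let $(z,\mu)$ be a rescaled regime of $f$ with $\operatorname{ess\,sup}|\,\|\mu_t\|-1|<\frac12$. Then its mean cost is a limit of mean costs of periodic admissible pairs with ordinary controls.*

*Proof of Theorem 3.1.* Suppose first that $W[f]\ne\emptyset$. For small $\eta$, let $(y,\nu)$ be given by Lemma 3.2, and let $c\le G[f]+\eta$ be its mean cost. This pair is an $\eta'$-regime of $\tilde f$, where $\eta'=d+2\eta<\delta$. By Theorem 2.3, there is a rescaled regime $(z,\mu)$ of $\tilde f$ within distance $L\eta'$ of it.

For $\phi\in C^1$, periodicity gives $\int_0^T\nabla\phi(z)\cdot\tilde f(\mu_t,z)\,dt=0$. Hence the measure $\int_0^T\mu_t\otimes\delta_{z(t)}\,dt$, once normalized, belongs to $W[\tilde f]$. Moreover,

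$$\begin{aligned}\int_0^T(q-c)(\mu_t,z)\,dt&=\int_0^T(q-c)(\mu_t-\nu_t,z)\,dt+\int_0^T\big[q(\nu_t,z)-q(\nu_t,y)\big]dt\\&\le T\big[L\eta'\operatorname{osc}q+\omega_q(L\eta')\big].\end{aligned}$$

Since $\int_0^T\|\mu_t\|dt\ge T/2$, it follows that

$$G[\tilde f]\le\text{mean cost of }(z,\mu)\le G[f]+\eta+2L\eta'\operatorname{osc}q+2\omega_q(L\eta'). \tag{3.2}$$

Taking $f=f_0$ shows that all the sets $W[\tilde f]$ under consideration are nonempty, so (3.2) holds for all $f,\tilde f$. Letting $\eta\to0$ and exchanging $f$ and $\tilde f$, we get (3.1) with $G$ in place of $G^*$.

Finally, (3.2) with $\tilde f=f$ and Lemma 3.3 show that the infimum over periodic admissible pairs is at most $G[f]$. It is also at least $G^*[f]\ge G[f]$. This proves (i), and with it (ii). □

**Corollary 3.4.** *If Assumption II holds, $W(0)\neq\emptyset$, and $q$ is Lipschitz in $y$ uniformly in $u$, then there are $C,\bar\varepsilon>0$ such that*

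$$|G^*(\varepsilon)-G^*(\varepsilon')|\le C|\varepsilon-\varepsilon'|\qquad\forall\varepsilon,\varepsilon'\in[0,\bar\varepsilon].$$

*Proof.* The function $\varepsilon f_1$ is $\frac\delta3$-small for small $\varepsilon$, so (3.1) applies. □

**Example 3.5.** Assumption II holds in each of the following cases.

(a) *Assumption I holds.* Then $\min_up\cdot f_0(u,y)\le-r|p|$, and (2.3) forces $p=0$.

(b) *$U$ is a point, and the chain recurrent trajectories lie in a hyperbolic set in the interior of $Y$.* Then $p\cdot\xi$ is constant along solutions of $\xi'=A\xi$. A bounded $p$ therefore annihilates the stable and unstable subspaces. By (2.3) it also annihilates $f_0$, so $p=0$.

(c) *The system is the nonlinear oscillator*

$$y_1'=y_2,\qquad y_2'=F(y)+u,\qquad|u|\le1,\qquad Y=\{|y_1|\le R_1,\ |y_2|\le R_2\},$$

*where $R_1,R_2>0$, $F\in C^1$ and $|F|<1$ on $Y$.* Assumption I fails here at every point.

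Indeed, (2.3) gives $p_1y_2=|p_2|-p_2F\ge c|p_2|$ with $c>0$. Let $I$ be a maximal open interval on which $y_2>0$. Since $y_2$ is Lipschitz and $\int_Iy_2\,dt\le2R_1$, both $y_2$ and $p_2$ tend to zero at the ends of $I$, whether finite or infinite. Take $C>\max_Y|\partial_{y_2}F|$. By (2.2), on $I$,

$$dp_2\le(C-c/y_2)|p_2|\,dt\le k(t)|p_2|\,dt,\qquad k=C\,\mathbf 1_{\{y_2>c/C\}}\in L^1(I).$$

Gronwall's inequality applied from the left end gives $p_2\le0$, and applied from the right end it gives $p_2\ge0$. The case $y_2<0$ is symmetric, so $p_2=0$ a.e. on $\mathbf R$. Then $p_1=0$ where $y_2\neq0$, by (2.3), and $p_1=0$ where $|y_2|<R_2$, by (2.2).

We now turn to converse statements for the optimal value. Put

$$\rho(u,u')=\max_{x\in\hat Y}\big(|f_0(u,x)-f_0(u',x)|+|\partial_yf_0(u,x)-\partial_yf_0(u',x)|\big).$$

**Theorem 3.6.** *Suppose that there is a bounded abnormal extremal with an ordinary control $u(\cdot)$ and with all $\lambda_j=0$, and that one of the following holds:*

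- *$(u,y,p)$ is constant;*
- *$(u,y,p)$ is $T$-periodic, $y$ is a $C^2$ embedding of $\mathbf R/T\mathbf Z$, and $\rho(u(s),u(t))\le\mathrm{const}\,|s-t|$.*

*Then there are a Lipschitz $f_1=f_1(y)$ and a continuous $q$, Lipschitz in $y$, such that $G^*(0)=0$ and $G^*(\varepsilon)/\varepsilon\to+\infty$ as $\varepsilon\downarrow0$.*

*Proof.* Let $\Gamma$ be the range of $y(\cdot)$, and define

$$q(u,x)=\min_t\{|x-y(t)|+\rho(u,u(t))\}.$$

Clearly $G^*(0)=0$. The function $p$ is $C^1$ and never vanishes, so there is a Lipschitz $f_1$ with $f_1(y(t))=p(t)/|p(t)|^2$.

For $x$ near $\Gamma$, let $y(\tau)$, $\tau=\tau(x)$, be the nearest point of $\Gamma$, and put $\xi=x-y(\tau)$. In the constant case take $\tau\equiv0$. In the periodic case $\tau$ is $C^1$, and $\nabla\tau=y'/(|y'|^2-\xi\cdot y'')$. In both cases $\xi\cdot y'(\tau)=0$.

If the minimum defining $q(u,x)$ is attained at $t$, then $|y(t)-y(\tau)|\le2q$. The hypotheses therefore give a constant $C$ such that, near $\Gamma$,

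$$|\xi|\le q,\qquad\rho(u,u(\tau))\le Cq,\qquad|f_0(u,x)-y'(\tau)|\le Cq. \tag{3.3}$$

In the periodic case it follows that $\nabla\tau\cdot f_0(u,x)=1+O(q)$.

Let $\phi_0(x)=p(\tau)\cdot\xi$. Since $p\cdot y'=0$, we have $\nabla\phi_0=p+(p'\cdot\xi)\nabla\tau$. Let $|\xi|\le r$, with $r$ small. Below, $C$ denotes various constants independent of $r$. By (2.2), (2.3) and (3.3),

$$p\cdot f_0(u,x)\ge p\cdot A\xi-C(r+\omega(r))q,\qquad(p'\cdot\xi)\,\nabla\tau\cdot f_0(u,x)\ge-p\cdot A\xi-Crq.$$

In the constant case the second inequality holds because $A^Tp=0$.

Since $\int_0^rds/s=\infty$, there is a $C^1$ function $\chi:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[r,\infty)$, with $|s\chi'(s)|\le r$. Put $\phi=\chi(|\xi|)\phi_0$, extended by zero. By (3.3), $|\xi\cdot f_0(u,x)|\le C|\xi|q$. Thus the derivative of $\chi$ contributes at most $Crq$ in absolute value, and

$$\nabla\phi\cdot f_0\ge-C(r+\omega(r))\,q\quad\text{on }U\times Y.$$

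Suppose that $G(\varepsilon)\le C_1\varepsilon$ along a sequence $\varepsilon\to0$, and let $\gamma_\varepsilon$ be optimal in (1.5). Then

$$\int\nabla\phi\cdot f_1\,d\gamma_\varepsilon=-\frac1\varepsilon\int\nabla\phi\cdot f_0\,d\gamma_\varepsilon\le CC_1(r+\omega(r)).$$

The measures $\gamma_\varepsilon$ concentrate on $U\times\Gamma$, where $\nabla\phi\cdot f_1=1$. Hence $1\le CC_1(r+\omega(r))$, which is false for small $r$. Thus $G^*(\varepsilon)/\varepsilon\ge G(\varepsilon)/\varepsilon\to\infty$. □

For example, let $f_0=\sum_{i=1}^ku_iF_i(y)$ with $k<m$ and $0\in\operatorname{int}U$. The theorem applies with $u=0$, any $y\in Y$, and any $p\neq0$ orthogonal to all $F_i(y)$. This includes smooth bracket generating systems, which are locally controllable. Hence the controllability hypothesis of [6, Theorem 3.2] does not imply (1.4), even for Lipschitz costs.

**Corollary 3.7.** *Let $f_0=Ay+Bu$, where $U\subset\mathbf R^k$ and $0\in\operatorname{int}U$. Let the $h_j$ be convex, with $h_j(0)<0$. The following are equivalent:*

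(i) *(1.4) holds for every $f_1$ and every continuous $q$ that is Lipschitz in $y$ uniformly in $u$;*

(ii) *Assumption II holds;*

(iii) *$\operatorname{rank}[A-i\beta I,\ B]=m$ for all real $\beta$.*

*Proof.* Since the origin is an equilibrium, (ii) implies (i) by Corollary 3.4.

Assume (iii), and consider a bounded abnormal extremal. On the support of $\lambda_j$, convexity gives $\nabla h_j(y)\cdot y\ge-h_j(0)>0$. Hence (2.2) and (2.3) yield, for some $c>0$,

$$d(p\cdot y)\le-c\Big(|B^Tp|\,dt+\sum_jd\lambda_j\Big). \tag{3.4}$$

As $p\cdot y$ is bounded, the measure in parentheses is finite. By (iii) and pole assignment, there is a matrix $E$ such that $A+BE$ has no eigenvalues on the imaginary axis. Now

$$dp=-(A+BE)^Tp\,dt+\pi,\qquad\pi=E^TB^Tp\,dt-\sum_j\nabla h_j(y)\,d\lambda_j.$$

The only bounded solution of this equation is the convolution of the finite measure $\pi$ with an exponentially decaying Green function. Thus $p(t)\to0$ as $t\to\pm\infty$. By (3.4), $B^Tp=0$ and $\lambda_j=0$. Hence $\pi=0$ and $p=0$, a contradiction. This proves (ii).

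Finally, let (iii) fail at $\beta$. If $\beta=0$, there is a real $p\ne0$ with $A^Tp=0$ and $B^Tp=0$. Theorem 3.6 applies with $u=0$, $y=0$.

If $\beta\ne0$, the equations $p'=-A^Tp$, $B^Tp=0$ have a two-dimensional space of $2\pi/|\beta|$-periodic solutions. Also, $i\beta$ is an eigenvalue of $A$, so $y'=Ay$ has a solution of this period that traces a small ellipse in $Y$. The product $p\cdot y'$ is constant in time and linear in $p$, so it vanishes for some nonzero $p$ in that space. Theorem 3.6 applies with $u=0$. In both cases (i) fails. □

The last result shows why merely continuous costs cannot be allowed in Corollary 3.4.

**Theorem 3.8.** *Let $Y$ be connected, and let $0\in co\,f_0(U,y)$ for some $y\in Y$. If Assumption I fails, there is a constant vector $f_1$ with the following property. For every positive function $\varpi(\varepsilon)$ tending to $0$ as $\varepsilon\downarrow0$, there is a continuous $q=q(y)$ such that*

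$$\limsup_{\varepsilon\downarrow0}\frac{G(\varepsilon)-G(0)}{\varpi(\varepsilon)}=+\infty.$$

*Proof.* The continuous function $y\mapsto\max_{|p|=1}\min_up\cdot f_0(u,y)$ is nonpositive exactly where $0\in co\,f_0(U,y)$. Assumption I says that it is negative on $Y$. By connectedness, it vanishes at some $y_0\in Y$. Thus $W(0)$ contains a measure supported in $U\times\{y_0\}$, and some unit vector $p$ satisfies $p\cdot f_0(u,y_0)\ge0$ for all $u$. Put $f_1=p$.

Let $\varepsilon>0$ and $\gamma\in W(\varepsilon)$. In (1.5) use the test functions $p\cdot(y-y_0)\,\chi(|y-y_0|/r)$, where $\chi$ is a fixed smooth cutoff equal to $1$ near $0$. Letting $r\to0$, we obtain by dominated convergence

$$\int_{U\times\{y_0\}}(p\cdot f_0+\varepsilon)\,d\gamma=0.$$

Hence $\gamma(U\times\{y_0\})=0$.

Let $q_n(y)=\min(1,n|y-y_0|)$. By Dini's theorem, $\int q_n\,d\gamma\to1$ uniformly on the compact set $W(\varepsilon)$. Choose $\varepsilon_k\downarrow0$ with $\varpi(\varepsilon_k)\le4^{-k}$, and then $n_k$ such that $\int q_{n_k}d\gamma\ge\frac12$ on $W(\varepsilon_k)$. For $q=\sum_k2^{-k}q_{n_k}$ we have $G(0)=0$ and $G(\varepsilon_k)\ge2^{-k-1}$. □

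If Assumption II also holds, as in Example 3.5(c), Theorem 3.1(i) transfers this conclusion to $G^*$.

## 4. Proofs of Lemmas 2.4, 3.2 and 3.3

*Proof of Lemma 2.4.* Suppose that no $n$ has the stated property. After shifting time and scaling the multipliers, we obtain $\frac1n$-regimes $(y_n,\nu^n)$ and trial multipliers $(p_n,\lambda_{jn})$ such that

$$Q_n(0)=1,\qquad Q_n\le2\ \text{ on }[-n,n],\qquad D_n([-n,n])<1/n. \tag{4.1}$$

**1.** On each unit interval in $[-n,n]$, the integral of $|p_n|$ is at most $2$ and the variation of $p_n$ is at most $2M+1$. Hence $|p_n|\le2M+3$ a.e. there. By compactness and Helly's theorem, we may pass to a subsequence such that:

- $y_n\to y$ locally uniformly, and $\nu^n\to\nu$ weakly\* on bounded intervals;
- $p_n\to p$ in $L^1_{loc}$, where $p$ is bounded and has locally bounded variation;
- $\lambda_{jn}\,dt\to\lambda_j$ against compactly supported continuous functions.

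Then $y(t)\in Y$, $y'=f_0(\nu_t,y)$, and $A_n\to A$ weakly\* in $L^\infty$ on bounded intervals.

Since $\sigma_n\to0$ locally, (2.2) holds in the limit. We also have $\int h_j(y)^-d\lambda_j=0$, which gives the condition on the supports. Further, $a_n\to\min_up\cdot f_0(u,y)$ in $L^1_{loc}$, and $b_n\to p\cdot f_0(\nu_t,y)$ in distributions. By (2.4) and (4.1), both limits vanish. This is (2.3).

**2.** Suppose that $p=0$ a.e. Then $\sum_j\nabla h_j(y)\,d\lambda_j=0$. Taking densities with respect to $\lambda=\sum_j\lambda_j$, we find at $\lambda$-a.e. time a vanishing convex combination of active gradients. Regularity of the constraints gives $\lambda=0$. But then $Q_n(0)\to0$, contrary to (4.1). The limit is therefore a bounded abnormal extremal.

**3.** Fix $S$. Passing to multiples of the periods, assume that they exceed $2S+2$. Let $\zeta:\mathbf R\to[0,1]$ be Lipschitz, equal to $1$ on $[-S,S]$ and to $0$ outside $(-S-1,S+1)$. On one period containing $[-S-1,S+1]$, replace $(y_n,\nu^n)$ by

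$$\big(\zeta y+(1-\zeta)y_n,\ \ \zeta\nu+(1-\zeta)\nu^n\big),$$

and extend periodically. Since $y_n\to y$ uniformly on $[-S-1,S+1]$, this is an $\eta_n$-regime with $\eta_n\to0$. It agrees with $(y,\nu)$ on $[-S,S]$. Thus the extremal is chain recurrent, contrary to Assumption II. □

*Proof of Lemma 3.2.* We use the following case of the superposition principle [2, Theorem 8.2.1]. Let $\pi$ be a probability measure on $\mathbf R^m$, and let $v$ be a bounded Borel vector field with $\int\nabla\phi\cdot v\,d\pi=0$ for all $\phi\in C_c^\infty$. Then, for every $S>0$, there is a probability measure on the absolutely continuous solutions of $y'=v(y)$ on $[0,S]$ whose time marginals all equal $\pi$.

Disintegrate an optimal measure in $W[f]$ as $\nu^y(du)\pi(dy)$, and apply the principle to $v(y)=f(\nu^y,y)$, extended by zero outside $Y$. Almost every path stays in $Y$, and the expected integral cost is $SG[f]$. Put $c=G[f]+\eta/2$. For each integer $S$ there is thus a path in $Y$, with relaxed control $\nu_t=\nu^{y(t)}$, such that

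$$\int_0^S\big(q(\nu_t,y)-c\big)dt\le-S\eta/2. \tag{4.2}$$

Partition $Y$ into $n$ cells of diameter at most $r$. Put $i_1=0$. Let $j_k$ be the last integer in $[0,S]$ at which the path is in the cell of $y(i_k)$, and put $i_{k+1}=j_k+1$, stopping when $j_k=S$. No cell is used twice, so the intervals $[i_k,j_k]$ cover $[0,S]$ up to a set of length less than $n$. For large $S$, (4.2) shows that one of them, say $[i,j]$ with $j-i\ge1$, has mean cost less than $c$.

On this interval replace $y(t)$ by

$$y(t)-\frac{t-i}{j-i}\big(y(j)-y(i)\big),$$

and extend the pair periodically. The path and its derivative change by at most $r$. If $r$ was chosen small enough, the result is an $\eta$-regime with mean cost at most $G[f]+\eta$. □

*Proof of Lemma 3.3.* We use a Baire category argument of the kind developed for differential inclusions in [4].

**1.** Let $T$ be the period of the given regime. Let $\mathcal S_0$ be the set of $T$-periodic rescaled regimes of $f$ with $\operatorname{ess\,sup}|\,\|\mu_t\|-1|<\frac12$. Let $\mathcal S$ be its closure under uniform convergence of $z$ and weak\* convergence of $\mu$. Then $\mathcal S$ is compact and metrizable, it consists of rescaled regimes, and the mean cost is continuous on it.

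Choose continuous functions $\psi_k:U\to[-1,1]$, $k\ge1$, that separate points, and put

$$V(\mu)=\sum_k2^{-k}\int_0^T\min_{|c|\le1}\int_U(\psi_k-c)^2\,d\mu_t\,dt.$$

Each term is an infimum, over measurable functions $c(\cdot)$, of weak\* continuous functionals, and the series converges uniformly. Hence $V$ is upper semicontinuous on $\mathcal S$. It vanishes exactly when $\mu_t$ is a multiple of a Dirac measure for a.e. $t$.

**2.** We show that each open set $\{V<1/k\}$ is dense in $\mathcal S$. Take any $(z,\mu)\in\mathcal S_0$. The time change $\tau(t)=\int_0^t\|\mu_s\|ds$ turns it into a $0$-regime $(y,\nu)$ of period $T'=\tau(T)$. Choose ordinary $T'$-periodic controls $u_n$ converging weakly\* to $\nu$. For $\tau\in[0,T']$, put

$$e_n(\tau)=\int_0^\tau\big[f(u_n(s),y(s))-f(\nu_s,y(s))\big]ds,\qquad y_n(\tau)=y(\tau)+e_n(\tau)-\frac{\tau}{T'}e_n(T').$$

Then $e_n\to0$ uniformly, so $(y_n,\delta_{u_n})$ is an $\eta_n$-regime of $f$ with $\eta_n\to0$.

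Theorem 2.3 provides rescaled regimes $(z_n,\mu^n)$ within distance $L\eta_n$ of these pairs. For large $n$, the pairs

$$\big(z_n(\tau(t)),\ \|\mu_t\|\,\mu^n_{\tau(t)}\big)$$

belong to $\mathcal S_0$. They converge to $(z,\mu)$, and $V=O(\eta_n)$ on them. This proves density.

**3.** By Baire's theorem, $\{V=0\}$ is dense in $\mathcal S$. After the time change, each element of this set becomes a periodic admissible pair with an ordinary control and the same mean cost. Continuity of the mean cost completes the proof. □
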